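# Lossless Composition of Local Sensitivity Bounds for Deep Dot-Product Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Local sensitivity analysis certifies a transformer in two steps: it bounds each attention head, and it combines these bounds across heads and layers. The second step can lose a factor exponential in the depth. We show that it can be carried out with no loss. Suppose we are given the value and output weights, a bound on the spectral norm of each attention map, and a bound on the effect of changing that map. Then the worst-case $\ell_2$ sensitivity over all sequence lengths equals the value of a semidefinite program whose size does not depend on the length. This holds for every depth, number of heads and radius, although the same problem on two tokens is NP-hard. When the attention maps are known, a second program is never worse than LoFAST, and at every input it is the smallest certificate in a natural class containing LoFAST. When nothing is known about the maps, we approximate the worst case under per-token perturbations with the depth-independent constant $\sqrt{\pi/2}$, which is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

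## 1. Introduction

Dot-product self-attention (Vaswani et al., 2017) is not globally Lipschitz (Kim et al., 2021), so the usual certificates for Lipschitz networks do not apply to it. Havens et al. (2024) showed that a local analysis is enough to certify vision transformers. Their bound, LoFAST, splits the output change of a layer into two terms. The first holds the attention maps fixed and is computed exactly as the norm of a sum of Kronecker products, called the key sensitivity metric. The second accounts for the change of the maps. The terms are added, and the result is passed to the next layer as a new radius.

Their stated aim is to understand how tightness trades against tractability. For a deep network, much of this trade-off lies in the composition. Passing on a single radius assumes that every head in every layer meets its worst perturbation at once. Deciding which worst cases are compatible is a nonconvex problem in all the attention maps together. Its counterpart for ReLU networks is NP-hard with one hidden layer (Virmaux & Scaman, 2018), and one would expect attention over arbitrarily many tokens to be harder.

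We prove that allowing arbitrarily many tokens makes the problem convex. A long sequence can carry a whole distribution of perturbation vectors. For a suitable family of distributions, attention can perform every transformation that their second moments permit. The worst case therefore depends only on covariance matrices. Our contributions are as follows.

- **Known attention norms.** The best bound valid at every sequence length is exactly the value of a semidefinite program (SDP), computable in polynomial time (Theorem 1). Softmax networks come arbitrarily close to it, at every depth and radius.
- **Known attention maps.** A second SDP gives the pointwise smallest sound certificate among those that are continuous in the maps and unchanged by duplicating the sequence (Theorem 2). LoFAST belongs to this class and can be exponentially larger.
- **Unknown attention maps.** For per-token perturbations we give a polynomial-time approximation whose constants do not grow with depth, and we show that both constants are optimal (Theorem 3).

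## 2. Related Work

**Sensitivity of Self-Attention.** Kim et al. (2021) and Castin et al. (2024) study the Lipschitz constant of one layer, and Emadi (2026) computes an exact norm of the softmax Jacobian. Havens et al. (2024) propagate a Frobenius radius through depth. Large et al. (2024) compose scalar bounds in a per-token norm. We take such estimates for individual heads as given and determine what they imply for the network.

**Semidefinite Bounds and Lossless Scalings.** Our upper bound follows LipSDP (Fazlyab et al., 2019) and its layerwise forms (Wang & Manchester, 2023; Pauli et al., 2024). In robust control, multiplier tests are known to be exact when the uncertain blocks are arbitrary time-varying contractions (Megretski & Treil, 1993; Shamma, 1994; Dullerud & Paganini, 2000). The operator space counterpart is Haagerup's factorization of completely bounded maps (Paulsen, 2002). Combined with Lubotzky & Shalom (2004), it essentially covers one layer of fixed doubly stochastic maps.

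Attention is not an arbitrary contraction. Its maps are nonnegative, their rows sum to one, and one softmax produces both terms of the split. Our contribution is to prove that these restrictions do not lower the worst case. The proof borrows the Mehler kernel (Janson, 1997) and the $u^{-1/2}$ profile of embezzling states (van Dam & Hayden, 2003). Sparsifying after each stage, as in Theorem 3, was used for total variation distance by Feng et al. (2024).

**Verification of Transformers.** Bound propagation (Shi et al., 2020; Rezazadeh & Davoodi, 2026) and conic relaxations (Ataei, 2026) treat a given network at a given sequence length. Recent moment relaxations have a gap of second order in the radius, through depth (*Conic Programming for Transformer Certification*, 2027). Our certificates use less information about the network. Relative to that information, those of Theorems 1 and 2 have no gap at any radius.

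## 3. Preliminaries and Problem Formulation

**Notation.** Tokens are rows. We write $|x|$ for the Euclidean norm and $|x|_M^2=xMx^{\mathsf T}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|D\|_{\rm tok}=\max_i|D_i|$ is the largest row norm.

**Dot-Product Self-Attention.** The network is $F=f^N\circ\dots\circ f^1$. Layer $k$ has a set of heads $\mathcal H_k$ and maps $\mathbb R^{n\times d_{k-1}}$ to $\mathbb R^{n\times d_k}$ by

$$f^k(X)=XH_k+\sum_{l\in\mathcal H_k}P_l(X)V_l(X)W_l^O,\qquad P_l(X)=\operatorname{softmax}\big(Q_l(X)K_l(X)^{\mathsf T}\big), \tag{1}$$

$$Q_l(X)=XW_l^Q+B_l^Q,\qquad K_l(X)=XW_l^K+B_l^K,\qquad V_l(X)=XW_l^V+B_l^V. \tag{2}$$

The residual form is $H_k=I$, and the temperature is absorbed into $Q_l$. The matrices $B_l^Q,B_l^K,B_l^V$ are positional terms. They arise from a bias-free layer when each token carries an unperturbed one-hot position code. The width of the queries and keys is unrestricted. Whenever $l$ and $k$ appear together, $l\in\mathcal H_k$.

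**The Two-Term Split.** The local sensitivity is

$$\delta^*(X,\epsilon)=\max_{\|X'-X\|_F\le\epsilon}\|F(X')-F(X)\|_F. \tag{3}$$

If the logits are a 1-Lipschitz function of $F$, a margin above $\sqrt2\,\delta^*(X,\epsilon)$ certifies the prediction (Havens et al., 2024, Proposition 1).

Let $X_k$ and $X_k'$ be the states after $k$ layers. Put $D_k=X_k'-X_k$ and $P_l=P_l(X_{k-1})$. Then

$$D_k=D_{k-1}H_k+\sum_{l\in\mathcal H_k}\big(P_lD_{k-1}W_l^V+E_l\big)W_l^O, \tag{4}$$

where $E_l=(P_l(X_{k-1}')-P_l)V_l(X_{k-1}')$. The key sensitivity metric $\zeta_k$ is the operator norm of the map $D_{k-1}\mapsto D_k$ with all $E_l$ set to zero. We summarize a head by a number $\kappa_l\ge1$ and a matrix $C_l$ such that

$$\|P_l\|\le\kappa_l, \tag{5a}$$

$$\|E_l\|_F\le\|D_{k-1}C_l\|_F\quad\text{whenever }\|X'-X\|_F\le\epsilon. \tag{5b}$$

LoFAST supplies (5b) with $C_l$ a multiple of the identity. The following standard estimates also retain the directions that a head reads.

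**Proposition 1.** *Drop the index $l$, and evaluate $Q,K,V$ at $X_{k-1}$.*

*(i) If $\|D_{k-1}\|_F\le r$, then $\|E\|_F\le\|D_{k-1}C\|_F$ for*
$$C=\sqrt2\,(\|V\|+r\|W^V\|)\,\big[(\|K\|+r\|W^K\|)W^Q,\ \|Q\|W^K\big].$$

*(ii) If all queries, keys and values at both inputs have norms at most $\bar q,\bar k,\bar v$, then $\|E\|_{\rm tok}\le\|D_{k-1}C\|_{\rm tok}$ for $C=2\bar v\,[\bar kW^Q,\ \bar qW^K]$.*

All proofs are in the appendix. A block $XH+G(XC)W^O$ with $G$ 1-Lipschitz also satisfies (4) and (5), with $W^V=0$. Since the widths $d_k$ may vary, our upper bounds cover networks with feed-forward blocks and with projections before attention.

**Problem Statement.** Call $\mathcal S=(H_k,W_l^V,W_l^O,\kappa_l,C_l)_{k,l}$ a *profile*. Let $\Gamma_n(\mathcal S,\epsilon)$ be the supremum of $\delta^*(X,\epsilon)/\epsilon$ over all networks (1) with these weights and all $n$-token inputs for which (5) holds. The best constant that the profile guarantees at every length is $\sup_n\Gamma_n(\mathcal S,\epsilon)$, and we want to compute it. At a fixed length the problem is intractable.

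**Proposition 2.** *Approximating $\Gamma_2$ within some constant factor greater than one is NP-hard, even for one layer with all $\kappa_l=1$ and $C_l=0$.*

**Scope of the Optimality Claims.** We do not solve (3) for a given network. Our lower bounds show that nothing stronger follows from the stated information. The networks that prove them use long sequences and wide positional terms, which are also large when $C_l\ne0$. A certificate may still gain by using the sequence length or finer properties of individual blocks.

## 4. Lossless Sensitivity Analysis

**Replacing Balls by Ellipsoids.** We measure $D_k$ in a metric $M_k$ on the features. For row vectors $x$ and $(y_l,e_l)_{l\in\mathcal H_k}$, write
$$x^+=xH_k+\sum_{l}(y_l+e_l)W_l^O.$$
We require, for all such vectors,

$$|x^+|_{M_k}^2+\sum_{l}\Big(\kappa_l^2|xW_l^V|_{T_l}^2-|y_l|_{T_l}^2\Big)+\sum_l\tau_l\Big(|xC_l|^2-|e_l|^2\Big)\le|x|_{M_{k-1}}^2. \tag{6}$$

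This is a linear matrix inequality. For a standard layer of width $d$ it has size $3d$, regardless of $n$. Define

$$\Lambda(\mathcal S)^2=\inf\big\{\lambda:\ \text{(6) holds for }k=1,\dots,N,\ \ M_0=\lambda I,\ M_N=I,\ T_l\succeq0,\ \tau_l\ge0\big\}, \tag{7}$$

where $M_1,\dots,M_{N-1}$ range over symmetric matrices.

**Lemma 1 (Soundness).** *Any matrices satisfying (4) and the inequalities in (5) obey $\|D_N\|_F\le\Lambda(\mathcal S)\|D_0\|_F$.*

The multiplier $T_l$ can be a full matrix because $P_l$ acts on tokens and so commutes with every linear map on features. The dual of (7) describes a single random token.

**Lemma 2 (Gaussian Form).** *$\Lambda(\mathcal S)^2$ is the maximum of $\mathbb E|x_N|^2$ over centered, jointly Gaussian row vectors $x_k,y_l,e_l$ such that*

$$\begin{gathered}\mathbb E|x_0|^2=1,\qquad x_k=x_{k-1}H_k+\sum_l(y_l+e_l)W_l^O,\\ \operatorname{Cov}(y_l)\preceq\kappa_l^2\operatorname{Cov}(x_{k-1}W_l^V),\qquad \mathbb E|e_l|^2\le\mathbb E|x_{k-1}C_l|^2.\end{gathered} \tag{8}$$

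**From a Random Token to a Sequence.** A *selector* is a linear map $\mathcal R$ on $n$-row matrices of the form
$$\mathcal R(K)_a=\langle\alpha_a,K_{\sigma(a)}\rangle\,\beta_a,$$
where $\sigma$ is a permutation and $|\alpha_a|,|\beta_a|\le1$. A *linear model* assigns to each head a row-stochastic matrix $P_l$ and a selector $\mathcal R_l$, and evolves by

$$D_k=D_{k-1}H_k+\sum_l\big(P_lD_{k-1}W_l^V+\mathcal R_l(D_{k-1}C_l)\big)W_l^O. \tag{9}$$

**Lemma 3.** *For every $\eta>0$ there is a linear model with $\|P_l\|\le\kappa_l$ and a trajectory with $\|D_0\|_F\le1$ and $\|D_N\|_F\ge\Lambda(\mathcal S)-\eta$.*

Sampling tokens from the Gaussian solution is not enough. A stochastic matrix only averages, yet it must amplify by $\kappa_l$. A selector cannot lengthen any row, yet (8) controls only the mean squared length. We resolve both difficulties by multiplying each token by an independent heavy-tailed scale. Amplification then amounts to attending to tokens of larger scale, and the sorted row lengths depend asymptotically only on their mean square.

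**From a Linear Model to Softmax.** A single softmax head can implement $P_l$ and $\mathcal R_l$ together.

**Lemma 4.** *Let $\|\cdot\|_\bullet$ be $\|\cdot\|_F$ or $\|\cdot\|_{\rm tok}$, and let $\epsilon>0$. Suppose a linear model on $n$ tokens has a trajectory with $\|D_N\|_\bullet>G\|D_0\|_\bullet$, where $G\ge0$. Then, for some fixed $L$, there are networks (1) on $2Ln$ tokens with the following properties at $X=0$.*

*(a) The attention map of head $l$ has norm at most $\|P_l\|$ and is as close as desired to $I_{2L}\otimes P_l$.*

*(b) The increments satisfy $\|E_l\|_\bullet\le\|D_{k-1}C_l\|_\bullet$ whenever $\|X'\|_\bullet\le\epsilon$.*

*(c) Some such $X'$ has $\|F(X')-F(0)\|_\bullet>G\epsilon$.*

Together, the lemmas give our main result.

**Theorem 1 (Lossless Composition).** *For every profile $\mathcal S$ and every $\epsilon>0$,*
$$\sup_n\Gamma_n(\mathcal S,\epsilon)=\Lambda(\mathcal S).$$
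*For a rational profile, this number can be computed to within $2^{-b}$ in time polynomial in $b$ and the bit length of $\mathcal S$.*

**Using the Attention Maps.** LoFAST uses the maps $P=(P_l)_l$ themselves. To do the same, flatten each $D_k$ and $E_l$ into a single row. Then (4) is a one-token recursion in which $H_k$ is the Kronecker sum, the value weights are zero, and $W_l^O,C_l$ become $I_n\otimes W_l^O,\ I_n\otimes C_l$. Let $\Lambda(P)$ be the value of $\Lambda$ for this flattened profile.

Fix $(H_k,W_l^V,W_l^O,C_l)$. A *rule* $\Phi$ assigns a number to every family $P$ of row-stochastic matrices of any common size.

- It is *sound* if $\delta^*(X,\epsilon)\le\Phi(P)\epsilon$ whenever the network has maps $P$ at $X$ and satisfies (5b).
- It is *spectral* if it is continuous at each size and unchanged when every $P_l$ is replaced by $I_L\otimes P_l$.

Any continuous function of finitely many operator norms of polynomials in the maps, with matrix coefficients, is spectral.

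**Theorem 2 (Optimal Spectral Certificate).** *The rule $P\mapsto\Lambda(P)$ is sound and spectral. Every sound spectral rule $\Phi$ satisfies $\Lambda(P)\le\Phi(P)$ for all $P$.*

To compare with LoFAST, absorb $W_l^O$ into $W_l^V$ and take $C_l=\gamma_lI$, where $\gamma_l$ is the contribution of head $l$ to LoFAST's second term divided by the incoming radius. The LoFAST recursion is then the sound spectral rule $\prod_k(\zeta_k+\sum_{l\in\mathcal H_k}\gamma_l)$. Hence $\Lambda(P)$ is never larger.

**Using No Information About the Maps.** Now measure the input and output in $\|\cdot\|_{\rm tok}$, drop (5a), and impose (5b) in this norm. Let $\Gamma^{\rm tok}(C)$ be the resulting worst-case ratio over all lengths, where $C=(C_l)_l$. When queries, keys and values are uniformly bounded, Proposition 1(ii) gives one $C$ for all inputs. In that case $\Gamma^{\rm tok}(C)$ is a global Lipschitz bound at every length.

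Let $\mathbb B$ denote a Euclidean unit ball. Define convex sets by $Z_0=\mathbb B$ and the Minkowski sums

$$Z_k=Z_{k-1}H_k+\sum_l\big(Z_{k-1}W_l^V+r_l\mathbb B\big)W_l^O,\qquad r_l=\max_{x\in Z_{k-1}}|xC_l|. \tag{10}$$

Written out, $Z_N$ has exponentially many summands. It can nevertheless be compressed after each layer with negligible loss.

**Theorem 3 (Per-Token Sensitivity).** *Let $c=\sqrt{\pi/2}$.*

*(i) At every radius, $\Gamma^{\rm tok}(C)=\max_{x\in Z_N}|x|$.*

*(ii) For $\eta\in(0,1)$, a randomized algorithm running in time polynomial in the profile size and $1/\eta$ outputs, with probability at least $1-\eta$, a number $U$ such that*
$$\Gamma^{\rm tok}(C)\le U\le(1+\eta)\,c\,\Gamma^{\rm tok}(cC).$$

*(iii) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm achieves $\Gamma^{\rm tok}(C)\le U\le a\,\Gamma^{\rm tok}(bC)$ for constants $a,b\ge1$ with $\min\{a,b\}<c$.*

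The value and output weights are not inflated in (ii). In particular, for $C=0$ the total loss is below $1.26$ at every depth, once $\eta$ is small.

**Insights for Network Design.** By Theorem 1, a guarantee that follows from the profile at all lengths always has a layerwise proof, up to arbitrarily small slack. Each layer need only be nonexpansive from one metric to the next. Imposing (6) with trainable metrics therefore excludes no profile that strictly meets the target sensitivity.

## 5. Studying Conservatism on Examples

**One Layer.** Take $H_1=0$, $C_l=0$ and $\kappa_l=1$, so that the maps are doubly stochastic. Substituting $T_l=G_lG_l^{\mathsf T}$ in (6) and letting $\tau_l\to\infty$ gives

$$\sup_{n,P}\Big\|\sum_{l=1}^hP_l\otimes(W_l^VW_l^O)^{\mathsf T}\Big\|=\inf_{G_l\text{ invertible}}\big\|[W_1^VG_1,\dots,W_h^VG_h]\big\|\cdot\left\|\begin{bmatrix}G_1^{-1}W_1^O\\ \vdots\\ G_h^{-1}W_h^O\end{bmatrix}\right\|.$$

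The worst-case key sensitivity metric is thus a completely bounded norm. Constraining the two concatenated weight matrices loses nothing, after a change of basis within each head.

**An Exponential Gain.** Let $d_k=2$ and $H_k=I$. Give each layer one head that reads the first coordinate and writes the second:
$$W^V=(1,0)^{\mathsf T},\qquad W^O=(0,1),\qquad C=\gamma(1,0)^{\mathsf T}.$$
The first column of $D_k$ never changes, so $\Lambda(\mathcal S)\le1+N(\kappa+\gamma)$. Testing on perturbations with identical rows gives $\zeta_k\ge\|I+W^VW^O\|=(1+\sqrt5)/2$ at every input. LoFAST therefore reports more than $1.6^N\epsilon$.

**Orthogonal Weights.** Let $H_k=I$, $C_l=0$ and $\kappa_l=\kappa$. In each layer, let the concatenated value matrix be orthogonal, and let the stacked output matrix $W^O$ be $w>0$ times an orthogonal matrix. The triangle inequality gives $\Lambda\le(1+w\kappa)^N$.

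Equality holds for every choice of these matrices. In (8), take $x_0$ isotropic, $e_l=0$, and $(y_l)_l=\kappa w^{-1}x_{k-1}(W^O)^{\mathsf T}$. The constraints hold and $x_k=(1+w\kappa)x_{k-1}$. With orthogonal weights, attention on long sequences can align every layer's update with the perturbation. This is consistent with the finding of Havens et al. (2024) that the value and output norms had to be reduced below one.

## 6. Conclusion

Per-head sensitivity bounds can be composed through any number of attention layers in polynomial time, with no loss relative to the worst case over sequence lengths. The same construction identifies the best spectral certificate at a given input and the optimal approximation constants for per-token perturbations. Our results are theoretical, and we have not measured the gains on trained models. It remains open how much a certificate can gain from knowing that the sequence is short.

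## A. Detailed Derivations and Proofs

### A.1. Proof of Proposition 1

Write $D=D_{k-1}$ and use primes for the perturbed input. The scores change by
$$DW^QK'^{\mathsf T}+Q(DW^K)^{\mathsf T}.$$
Softmax is 1-Lipschitz in the Frobenius norm, so
$$\|E\|_F\le\|V'\|\big(\|K'\|\|DW^Q\|_F+\|Q\|\|DW^K\|_F\big).$$
Now use $\|V'\|\le\|V\|+r\|W^V\|$, the same bound for $K'$, and $a+b\le\sqrt{2(a^2+b^2)}$. This proves (i).

For (ii), the derivative of softmax at a probability vector $p$ in direction $s$ has $\ell_1$ norm $\sum_jp_j|s_j-\langle p,s\rangle|$. This is at most the standard deviation of $s$ under $p$, hence at most $\|s\|_\infty$. Therefore
$$|E_i|\le\bar v\big(\bar k\,|D_iW^Q|+\bar q\max_j|D_jW^K|\big)\le\|DC\|_{\rm tok}.\qquad\square$$

### A.2. Proof of Proposition 2

Given a graph, use one head per vertex. Set $d_0=1$, $H_1=0$ and $W_l^V=1$, and let $W_l^O$ be row $l$ of the signed vertex–edge incidence matrix. Since $C_l=0$ forces $E_l=0$,
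$$\|D_1\|_F^2=\sum_{\text{edges }\{l,l'\}}|(P_l-P_{l'})D_0|^2.$$
A contraction that fixes $\mathbf 1$ has a transpose that fixes $\mathbf 1$, so $P_l$ is doubly stochastic. For $n=2$ it acts on $(1,-1)^{\mathsf T}$ by a scalar $s_l\in(-1,1)$. Positional terms realize every such choice. Thus
$$\Gamma_2^2=\sup_s\sum_{\{l,l'\}}(s_l-s_{l'})^2,$$
which is four times the maximum cut. Approximating the maximum cut within a factor below $17/16$ is NP-hard (Håstad, 2001). $\square$

### A.3. Proof of Lemma 1

Apply (6) to corresponding rows of $D_{k-1}$, $P_lD_{k-1}W_l^V$ and $E_l$, and sum over the rows. The terms with $T_l$ add up to
$$\kappa_l^2\|D_{k-1}W_l^VT_l^{1/2}\|_F^2-\|P_lD_{k-1}W_l^VT_l^{1/2}\|_F^2\ge0.$$
The terms with $\tau_l$ have a nonnegative sum by (5b). Hence
$$\operatorname{tr}(D_kM_kD_k^{\mathsf T})\le\operatorname{tr}(D_{k-1}M_{k-1}D_{k-1}^{\mathsf T}).$$
Chaining these inequalities gives $\|D_N\|_F^2\le\lambda\|D_0\|_F^2$. $\square$

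### A.4. Proof of Lemma 2

Program (7) is strictly feasible. Working backward from $k=N$, take $T_l=tI$ and $\tau_l=t$, with $t$ large enough that the left side of (6) is negative definite in $(y,e)$ at $x=0$. Then take $M_{k-1}$ to be a large multiple of $I$.

Setting $y=e=0$ in (6) shows by backward induction that every feasible $M_k$ is positive semidefinite. The value is therefore finite. By Slater's theorem, the dual has the same value and attains it.

The dual variable of (6) is a positive semidefinite matrix, which we view as the covariance of a centered Gaussian vector $(x,(y_l,e_l)_l)$. Write $\mathbb E_k$ and $\operatorname{Cov}_k$ for its moments. The Lagrangian is
$$\lambda+\sum_k\mathbb E_k[\text{left side of (6)}-\text{right side of (6)}].$$
Its infimum is finite exactly when the following conditions hold:

- From $\lambda$: $\mathbb E_1|x|^2=1$.
- From $M_k$, for $0<k<N$: $\operatorname{Cov}_k(x^+)=\operatorname{Cov}_{k+1}(x)$.
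- From $T_l$ and $\tau_l$: the two inequalities in (8).

The infimum then equals $\mathbb E_N|x^+|^2$.

Every family satisfying (8) gives such a dual point. Conversely, given a dual point, draw $x_0$ with covariance $\operatorname{Cov}_1(x)$. For each $k$, draw $(y_l,e_l)_l$ from the $k$-th Gaussian law conditioned on $x=x_{k-1}$, and put $x_k=x^+$. The covariances match at each step, so this family is jointly Gaussian and satisfies (8). $\square$

### A.5. Proof of Lemma 3

Take a maximizer in Lemma 2, and write all its vectors as linear functions of one standard Gaussian row $g\in\mathbb R^m$. Let $u$ be uniform on $(0,1)$ and independent of $g$. For small $\theta>0$ put
$$\rho(u)=u^{-1/2}\,\mathbf 1[u\ge\theta],\qquad\Theta=\int_0^1\rho^2=\log(1/\theta).$$
For each vector $s(g)$ of the maximizer, let $\hat s(g,u)=\rho(u)s(g)/\sqrt\Theta$. This preserves $L^2$ norms, written $\|\cdot\|_2$, and the linear recursion in (8). Constants in $O(\cdot)$ below depend only on the profile and the maximizer.

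**Step 1: the attention operator.** Write $x_{k-1}W_l^V=gA$ and $y_l=gB$. By (8), $B^{\mathsf T}B\preceq\kappa_l^2A^{\mathsf T}A$. The map $Az\mapsto Bz/\kappa_l$ is therefore well defined and extends to a contraction $S$ of $\mathbb R^m$ with $B=\kappa_lSA$.

For an independent standard Gaussian $g'$, define
$$(\mathcal P_l\phi)(g,u)=\mathbb E_{g'}\,\phi\big(gS+g'(I-S^{\mathsf T}S)^{1/2},\ u/\kappa_l^2\big).$$
This operator preserves nonnegativity and constants. The first argument of $\phi$ is again standard Gaussian. The second is independent of it and has density at most $\kappa_l^2$. Hence $\mathbb E\,\mathcal P_l\phi\le\kappa_l^2\,\mathbb E\phi$ for $\phi\ge0$. By Jensen's inequality, $\mathcal P_l$ has norm at most $\kappa_l$ on $L^2$.

Since $gSA=y_l/\kappa_l$, we have
$$\mathcal P_l(\hat x_{k-1}W_l^V)=\frac{\rho(u/\kappa_l^2)\,y_l}{\kappa_l\sqrt\Theta}=\hat y_l\,\mathbf 1[u\ge\kappa_l^2\theta].$$
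It follows that
$$\|\mathcal P_l(\hat x_{k-1}W_l^V)-\hat y_l\|_2^2\le\frac{2\log\kappa_l}{\Theta}\,\mathbb E|y_l|^2. \tag{11}$$

**Step 2: sorted lengths.** Let $b\ge0$ be independent of $u$, with finite fourth moment. Let $\phi=(\rho b)^*$ be the decreasing rearrangement of $\rho(u)b$ on $(0,1)$. We claim that
$$\int_0^1\big(\phi-\|b\|_2\,\rho\big)^2\le2\,(\mathbb Eb^4)^{1/2}. \tag{12}$$

First, $\Pr(\rho b>t)\le\Pr(u<b^2/t^2)\le\|b\|_2^2/t^2$. Therefore $0\le\phi\le\|b\|_2\rho$ on $[\theta,1)$, and on this interval
$$(\phi-\|b\|_2\rho)^2\le\|b\|_2^2\rho^2-\phi^2.$$
Both $\phi^2$ and $\|b\|_2^2\rho^2$ have total integral $\Theta\|b\|_2^2$. The left side of (12) is thus at most $2\int_0^\theta\phi^2$. By Cauchy–Schwarz and $\int\rho^4\le1/\theta$,
$$\int_0^\theta\phi^2\le\big(\theta\,\mathbb E\rho^4b^4\big)^{1/2}\le(\mathbb Eb^4)^{1/2}.$$
This proves (12).

Apply (12) to $b=|e_l|$ and to $b=|x_{k-1}C_l|$. By (8), the $L^2$ norm of the first is at most that of the second. Hence
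$$\big\|\big(|\hat e_l|^*-|\hat x_{k-1}C_l|^*\big)_+\big\|_2=O(\Theta^{-1/2}). \tag{13}$$

**Step 3: finitely many tokens.** Partition the $(g,u)$ space into $n$ cells of equal probability, using products of dyadic quantile intervals. Let $\Pi_n$ average over cells. As the partition is refined, $\Pi_n$ converges strongly to the identity in $L^2$.

Identify a function that is constant on cells with the matrix of its values divided by $\sqrt n$. The $L^2$ norm becomes the Frobenius norm. The matrices $\tilde D_k=\Pi_n\hat x_k$, $\tilde Y_l=\Pi_n\hat y_l$ and $\tilde E_l=\Pi_n\hat e_l$ satisfy
$$\tilde D_k=\tilde D_{k-1}H_k+\sum_l(\tilde Y_l+\tilde E_l)W_l^O,\qquad\|\tilde D_0\|_F\le1,\qquad\|\tilde D_N\|_F\to\Lambda(\mathcal S).$$

Let $P_l$ be the matrix of $\Pi_n\mathcal P_l$ on functions constant on cells. It is nonnegative, fixes $\mathbf 1$, and has norm at most $\kappa_l$. By (11) and strong convergence,
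$$\|P_l\tilde D_{k-1}W_l^V-\tilde Y_l\|_F=O(\Theta^{-1/2})+o_n(1).$$

For the selector, put $K=\tilde D_{k-1}C_l$. Let $\sigma$ match the rows of $\tilde E_l$ with those of $K$ in decreasing order of length. With $0/0=0$, set
$$\alpha_a=\frac{K_{\sigma(a)}}{|K_{\sigma(a)}|},\qquad\beta_a=\frac{(\tilde E_l)_a}{\max\{|(\tilde E_l)_a|,\,|K_{\sigma(a)}|\}}.$$
Row $a$ of $\mathcal R_l(K)-\tilde E_l$ has length $(|(\tilde E_l)_a|-|K_{\sigma(a)}|)_+$. Decreasing rearrangement is nonexpansive in $L^2$, so (13) gives
$$\|\mathcal R_l(K)-\tilde E_l\|_F=O(\Theta^{-1/2})+o_n(1).$$

Run (9) from $D_0=\tilde D_0$. Each layer has operator norm bounded in terms of the profile alone, so
$$\|D_N-\tilde D_N\|_F=O(\Theta^{-1/2})+o_n(1).$$
Choose $\theta$ small and then $n$ large. $\square$

### A.6. Proof of Lemma 4

**Step 1: signed copies.** Index the new tokens by $(t,s,a)\in[L]\times\{\pm1\}\times[n]$. For each head, omitting $l$, let $\bar P=I_{2L}\otimes P$ and
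$$\bar{\mathcal R}(K)_{(t,s,a)}=\frac s2\,\big\langle\alpha_a,\ K_{(t+1,+,\sigma(a))}-K_{(t+1,-,\sigma(a))}\big\rangle\,\beta_a\qquad(t<L).$$
The rows with $t=L$ are zero. Each pair of output rows depends on its own pair of input rows, and $2|(z-z')/2|^2\le|z|^2+|z'|^2$. Thus $\bar{\mathcal R}$ is a contraction in both norms.

Run (9) with $\bar P$ and $\bar{\mathcal R}$, starting from the matrix $\bar D_0$ with rows $s(D_0)_a$. By induction, row $(t,s,a)$ of $\bar D_k$ equals $s(D_k)_a$ for $t\le L-k$. The gain is therefore at least $\sqrt{1-N/L}$ times the original gain. Fix $L>N$ so that it exceeds $G$.

**Step 2: the softmax derivative.** Let $\Xi$ be the doubly stochastic matrix whose row $(t,s,a)$ puts mass $1/2$ on each of $(t+1,\pm,\sigma(a))$, with $t+1$ taken cyclically. Let $J$ be the uniform stochastic matrix. For small $p,p'>0$ set
$$\hat P=(1-p-p')\bar P+p\,\Xi+p'J.$$
This matrix is stochastic and has positive entries. Since $\|\Xi\|=\|J\|=1\le\|P\|$, we have $\|\hat P\|\le\|P\|$.

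Define queries and values by
$$q_{(t,s,a)}=s\,p^{2t+1}\alpha_a\,\mathbf 1[t<L],\qquad v_{(t,s,\sigma(a))}=s\,p^{-2t}\beta_a,$$
and put
$$\hat{\mathcal R}(K)_i=\sum_j\hat P_{ij}\langle q_i,K_j\rangle(v_j-\bar v_i),\qquad\bar v_i=\sum_j\hat P_{ij}v_j.$$

Consider $p'=0$ and a row $i=(t,s,a)$ with $t<L$. The two values reached through $\Xi$ cancel in $\bar v_i$, so $|q_i||\bar v_i|\le p$. Every $j$ reached through $\bar P$ also has $|q_i||v_j|\le p$. The remaining part of $\hat{\mathcal R}(K)_i$ is
$$p\sum_j\Xi_{ij}\langle q_i,K_j\rangle v_j=\bar{\mathcal R}(K)_i.$$
Rows with $t=L$ vanish in both operators.

Thus $(\hat P,\hat{\mathcal R})\to(\bar P,\bar{\mathcal R})$ when first $p'\to0$ and then $p\to0$. After multiplying $q$ by a factor slightly below one, we may assume that the two pairs are as close as desired and that $\hat{\mathcal R}$ has norm strictly below one. Fix such choices for all heads, close enough that the gain on $\bar D_0$ still exceeds $G$.

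**Step 3: the network.** Start from $X_0=0$ and construct the layers in order. For $\omega>0$, give each head of layer $k$ the parameters
$$W^Q=0,\qquad B^Q=[\,\omega q,\ \log\hat P\,],\qquad W^K=[\,C,\ 0\,],\qquad B^K=[\,-X_{k-1}C,\ I\,],$$
$$B^V=v/\omega-X_{k-1}W^V,$$
where the logarithm is entrywise. At the input $X_{k-1}+D$, the scores are $\log\hat P_{ij}+\omega\langle q_i,(DC)_j\rangle$ and the values are $v/\omega+DW^V$. The attention map at $D=0$ is $\hat P$, which proves (a).

Taylor expansion of softmax gives, uniformly for bounded $D$,
$$\|E-\hat{\mathcal R}(DC)\|_\bullet=O(\omega)\,\|DC\|_\bullet.$$
By induction over layers, the increments stay bounded on the $\epsilon$-ball as $\omega\to0$. They converge uniformly to those of (9) with $\hat P$ and $\hat{\mathcal R}$. Since $\|\hat{\mathcal R}\|<1$, property (b) holds for small $\omega$. Property (c) holds for $X'=\epsilon\bar D_0/\|\bar D_0\|_\bullet$. $\square$

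### A.7. Proof of Theorem 1

Lemma 1 gives $\Gamma_n\le\Lambda$ for every $n$. If $\Lambda>0$, Lemmas 3 and 4 give $\sup_n\Gamma_n>G$ for every $0\le G<\Lambda$. This proves the identity.

For the running time we need a bounded search region. Add the penalty
$$\mu^2\Big(\sum_{0<k<N}\operatorname{tr}M_k+\sum_l\operatorname{tr}T_l+\sum_l\tau_l\Big)$$
to the objective of (7), and call the new value $\Lambda_\mu^2\ge\Lambda^2$. All variables are positive semidefinite, and the strictly feasible point in A.4 can be chosen with polynomial bit length. A suitable sublevel set therefore contains a ball of radius $2^{-\rm poly}$ and lies in a ball of radius $2^{\rm poly}/\mu^2$. The ellipsoid method approximates $\Lambda_\mu$ in time polynomial in the bit length, $b$ and $\log(1/\mu)$.

The dual of the penalized program is (8) with three changes. Independent noise of covariance $\mu^2I$ is added to each intermediate $x_k$, and the two inequalities acquire slack $\mu^2I$ and $\mu^2$. Take a maximizer. In the notation of A.5, we can write $B=\kappa_lSA+\mu S'$ with contractions $S,S'$. Likewise $e_l$ is the image of $x_{k-1}C_l$ under a rank-one $L^2$ contraction, plus a term of norm at most $\mu$.

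Delete all the terms of order $\mu$, and rerun the recursion with the same $x_0$ and the same contractions. The result satisfies (8), and $x_N$ moves by at most $2^{\rm poly}\mu$. Hence $\Lambda_\mu\le\Lambda+2^{\rm poly}\mu$, and $\mu=2^{-b-\rm poly}$ suffices. $\square$

### A.8. Proof of Theorem 2

Soundness is Lemma 1 for the flattened profile.

Summing a feasible solution of (6) over $L$ copies gives a feasible solution for $I_L\otimes P$ with the same $\lambda$. Restricting a solution to one copy gives the converse. Hence $\Lambda(I_L\otimes P)=\Lambda(P)$.

By Lemma 2, $\Lambda(P)^2$ is the maximum of $\mathbb E\|x_N\|_F^2$ over cent, jointly Gaussian $n$-row matrices $x_k,e_l$ that satisfy (4) with the given $P_l$, together with
$$\mathbb E\|x_0\|_F^2=1,\qquad\mathbb E\|e_l\|_F^2\le\mathbb E\|x_{k-1}C_l\|_F^2.$$
In a maximizer, write each $e_l$ as the image of $x_{k-1}C_l$ under a rank-one $L^2$ contraction. Keep $x_0$ and these contractions, and replace $P$ by $P'$. This gives a feasible family whose output moves by $O(\max_l\|P_l-P_l'\|)$, with a constant depending only on $n$ and the profile. Exchanging $P$ and $P'$ proves continuity.

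For minimality, apply the scaling and cell averaging of A.5 to a maximizer. With $n'$ cells, stacking the averages gives matrices with $n'n$ rows. They satisfy (4) exactly with the maps $I_{n'}\otimes P_l$, so Step 1 is not needed.

In Step 2, take $b=\sqrt n\,|(e_l)_a|$ and $b=\sqrt n\,|(x_{k-1}C_l)_a|$, where $a$ is an independent uniform row index. Step 3 then gives selectors on all $n'n$ rows. For every $0\le G<\Lambda(P)$ we obtain a linear model with maps $I_{n'}\otimes P_l$ and gain greater than $G$.

By Lemma 4, there are networks satisfying (5b) whose sensitivity exceeds $G\epsilon$ and whose maps converge to $I_{2Ln'}\otimes P_l$, with $L$ fixed. A sound spectral rule must therefore satisfy
$$\Phi(P)=\Phi(I_{2Ln'}\otimes P)\ge G.$$
Let $G\uparrow\Lambda(P)$. If $\Lambda(P)=0$, note instead that positional terms realize all stochastic maps with positive entries while keeping $E_l=0$, so soundness and continuity give $\Phi\ge0$. $\square$

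### A.9. Proof of Theorem 3

**Part (i).** Suppose every row of $D_{k-1}$ lies in $\epsilon Z_{k-1}$. By convexity, so does every row of $P_lD_{k-1}$. Every row of $E_l$ has length at most $\epsilon r_l$. By (4), the rows of $D_k$ lie in $\epsilon Z_k$. Induction gives the upper bound.

For the lower bound, we show that each $x\in Z_k$ is a row of $D_k$ in some $k$-layer linear model with $\|D_0\|_{\rm tok}\le1$. This is clear for $k=0$. For the inductive step, write
$$x=x^0H_k+\sum_l(x^lW_l^V+r_l\beta^l)W_l^O,\qquad x^0,x^l\in Z_{k-1},\quad|\beta^l|\le1.$$
Choose $\tilde x^l\in Z_{k-1}$ with $|\tilde x^lC_l|=r_l$, and take the disjoint union of models producing $x^0$ and all the $x^l$ and $\tilde x^l$.

Let $a$ be the token carrying $x^0$. In head $l$, let it attend to the token carrying $x^l$. Let the selector's permutation swap $a$ with the token carrying $\tilde x^l$, and set $\alpha_a=\tilde x^lC_l/r_l$ and $\beta_a=\beta^l$, again with $0/0=0$. All other tokens attend to themselves and have $\alpha=\beta=0$. Then row $a$ of $D_k$ is $x$. Lemma 4 completes the proof.

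**Part (ii).** Write $\|A\|_{2\to1}=\max_{|z|=1}\|Az\|_1$ for column vectors $z$. We use three known procedures. For $\xi\in(0,1)$, each runs in time polynomial in its input size and $1/\xi$, and fails with probability at most $\xi$.

1. One can sample a matrix $\Psi$ with $\operatorname{poly}(d/\xi)$ rows such that $|z|\le\|\Psi z\|_1\le(1+\xi)|z|$ for all $z\in\mathbb R^d$ (Figiel et al., 1977).
2. Given $A$ with $d$ columns, one can select and rescale $\operatorname{poly}(d/\xi)$ rows to obtain $A'$ with $\|Az\|_1\le\|A'z\|_1\le(1+\xi)\|Az\|_1$ for all $z$ (Cohen & Peng, 2015).
3. One can compute $\nu(A)$ with $\|A\|_{2\to1}\le\nu(A)\le(1+\xi)\,c\,\|A\|_{2\to1}$ (Nesterov, 1998).

By (10), the support function $h_k(z)=\max_{x\in Z_k}xz$ satisfies $h_0(z)=|z|$ and
$$h_k(z)=h_{k-1}(H_kz)+\sum_l\Big(h_{k-1}(W_l^VW_l^Oz)+r_l|W_l^Oz|\Big),\qquad r_l=\max_{|z|=1}h_{k-1}(C_lz).$$

Obtain $A_0$, and a matrix $\Psi_l$ for each head, from procedure 1. At layer $k$, compute $\hat r_l=\nu(A_{k-1}C_l)$. Stack the matrices
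$$A_{k-1}H_k,\qquad A_{k-1}W_l^VW_l^O,\qquad\hat r_l\Psi_lW_l^O\qquad(l\in\mathcal H_k),$$
and apply procedure 2 to obtain $A_k$. Output $U=\nu(A_N)$. Every matrix has polynomially many rows.

Let $h_k'$ and $r_l'$ be the exact quantities for $cC$. We claim that, if no procedure fails,
$$h_k(z)\le\|A_kz\|_1\le(1+\xi)^{3k+1}h_k'(z).$$
This holds for $k=0$. Assuming it for $k-1$, procedure 3 gives $r_l\le\hat r_l\le(1+\xi)^{3k-1}r_l'$. Procedures 1 and 2 each cost one more factor $1+\xi$, which proves the claim.

Consequently
$$\Gamma^{\rm tok}(C)\le U\le(1+\xi)^{3N+2}\,c\,\Gamma^{\rm tok}(cC).$$
Taking $\xi=\eta/\big(10(N+1+\sum_k|\mathcal H_k|)\big)$ gives the stated accuracy and success probability.

**Part (iii).** Approximating $\|A\|_{2\to1}$ within any constant below $c$ is NP-hard (Briët et al., 2017).

Take one layer with $d_0=1$, $H_1=0$, $W_l^V=1$, $C_l=0$ and $W_l^O=A_l$, the $l$-th row of $A$. By (i),
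$$\Gamma^{\rm tok}=\max_{s_l\in[-1,1]}\Big|\sum_ls_lA_l\Big|=\|A\|_{2\to1}.$$
This rules out $a<c$.

Next, append a layer of output width one with $H=0$ and a single head having $W^V=0$, $C=I$ and $W^O=1$. Repeat this pair of layers $M$ times. By (10),
$$\Gamma^{\rm tok}(bC)=\big(b\,\|A\|_{2\to1}\big)^M.$$
Thus $U^{1/M}$ approximates $\|A\|_{2\to1}$ within $a^{1/M}b$. If $b<c$, this factor is below $c$ for a sufficiently large constant $M$. $\square$
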